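# Controller Synthesis for Bounded-Length Golog Programs with Arithmetic on Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A Golog program can be adapted to a robot platform by synthesizing a controller against constraints in Metric Temporal Logic (MTL). Known decision procedures need a program that is untimed or uses only the clock constraints of timed automata. We determine how much arithmetic on time can be added. We consider programs of bounded length over finite domains with a known initial state. They run alongside a deterministic timed automaton, which may loop, under MTL constraints on finite words.

For controllers with fixed resources, a set of time predicates defined by polynomial inequalities has a decidable synthesis problem if and only if each predicate has a *horizon*, i.e., does not distinguish between sufficiently long delays. For linear arithmetic, we also classify individual programs. Whether the program has an execution satisfying given constraints on a given platform is decidable if and only if it is *patient*. Roughly, this means that it allows each long delay to be much longer than the earlier ones. For linear programs that never get stuck, synthesis with the controllable actions as part of the input is decidable if and only if the program has a horizon. Both criteria can be checked effectively.

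## 1 Introduction

A Golog program (Levesque et al. 1997) describes what a robot should do and leaves out details of its platform, such as when to calibrate an arm. Hofmann and Lakemeyer (2021) add these details automatically. They model the platform as a timed automaton (TA), connect it to the program with MTL constraints, and synthesize a controller. Their programs terminate and may not mention time, and they ask whether the second restriction can be lifted. Many natural preconditions need this. For example, a motor may have to rest for as long as it has run. This condition is not a clock constraint, and in programs with loops, even adding two clocks leads to undecidability.

In this paper, we answer the question for programs of bounded length. Such a program performs only boundedly many arithmetic tests. However, the platform may take any number of steps between two program actions, and the constraints range over all of them. We study *control*, where a controller with fixed resources plays against an environment, and *realization*, which asks for one execution that satisfies the constraints. Verification is the complement of realization for the negated constraints.

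Two properties of a program's timing determine the answer. A program has a *horizon* if all delays above some bound are interchangeable. It is *patient* if, whenever some of its delays may be long, each of them may be much longer than the preceding ones. For programs with polynomial time predicates, we show that a horizon makes control decidable (Theorem 1) and that patience makes realization decidable (Theorem 2). For every fixed program that uses linear arithmetic and never gets stuck, these results are exact (Theorems 3 and 4):

| Program | Example precondition | Realization | Control |
|---|---|---|---|
| has a horizon | rest ≥ min(drive, 5) | decidable | decidable |
| patient, no horizon | rest ≥ drive | decidable | undecidable |
| not patient | rest ≤ drive | undecidable | undecidable |

Here the platform, the constraints and the set of controllable actions are the input. The difference between the last two rows arises because MTL can use an early delay to force a later one to be long, but cannot force two long delays to stay close. Finally, every polynomial predicate without a horizon yields a straight-line program for which both problems are undecidable (Theorem 5). Hence the predicates with a horizon form the largest such vocabulary that a programmer may use freely.

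After discussing related work in Section 2, we define timed programs in Section 3 and the two problems in Section 4. Section 5 constructs a finite abstraction, which we use for control in Section 6 and for realization in Section 7. Section 8 builds platform models that force long delays, and Section 9 derives the undecidability results from them. We conclude in Section 10.

## 2 Related Work

The temporal Situation Calculus allows arithmetic on the times of actions (Reiter 2001). Hofmann, Schupp, and Lakemeyer (2026) show that reachability is then undecidable even over finite domains, and they recover decidability by allowing only clock constraints. Hofmann and Schupp (2022) extend MTL control to Golog programs with such clocks. Viehmann, Hofmann, and Lakemeyer (2021) insert platform actions into a fixed plan under a restricted constraint language. None of these decision procedures allows arithmetic on durations.

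Reachability in a TA (Alur and Dill 1994) becomes undecidable with guards $x+y=1$ (Bérard and Dufourd 2000), and three clocks suffice for additive guards (arXiv:2612.07953). This guard has a horizon, so our bound on program length cannot be dropped. The reachability relation of an ordinary TA is definable in linear arithmetic over the reals and integers (Comon and Jurski 1999). Thus, boundedly many linear tests do not make TA reachability undecidable. Theorem 3 identifies when they do so in the presence of MTL.

Ouaknine and Worrell (2007) decide MTL over finite words with one-clock alternating automata and a well-quasi-order. Bouyer, Bozzelli, and Chevalier (2006) show that MTL control is undecidable in general and decidable with fixed resources. Brihaye et al. (2016) show that fixing only the clocks or only the precision is not enough. Sections 5 and 6 adapt the constructions of the first two papers by also tracking the fractional parts of the program's action times.

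Two further ideas have precedents. Lemma 4 is a timed version, with several cuts, of a pumping lemma for well-structured languages (Geeraerts, Raskin, and Van Begin 2007). Lemma 6 combines the encoding of insertion errors in MTL (Ouaknine and Worrell 2007) with the restarting of a counter machine on a budget, which is known from lossy counter machines (Mayr 2003).

## 3 Programs that Refer to Time

Time ranges over $\mathbb R_{\ge0}$. A set is *semialgebraic* if it is defined by a Boolean combination of polynomial inequalities with rational coefficients. It is *linear* if the polynomials can be chosen of degree at most one. Both classes are closed under first-order definitions, and first-order sentences about them are decidable (Tarski 1951).

### 3.1 Syntax and Semantics

We use determinate finite-domain basic action theories (BATs) and Golog programs as in Hofmann and Lakemeyer (2021). In particular, there are finitely many ground actions and fluents, and the initial value of each fluent is known.

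**Definition 1 (Timed BAT).** A *timed BAT* also has finitely many clocks, which are initially $0$. Each action resets a fixed set of clocks. Preconditions, successor state axioms and program tests may contain atoms $G(x_1,\dots,x_k)$, where the *time predicate* $G\subseteq\mathbb R_{\ge0}^k$ is semialgebraic. Axioms read the clocks at the time of the action, before its resets. Tests read them directly after the program's most recent action.

A *program letter* is an action together with the set of fluents that hold after it. For a word $w$ of $n$ program letters and delays $d\in\mathbb R_{\ge0}^n$, the $i$-th action occurs at time $t_i=d_1+\dots+d_i$, and $t_0=0$.

**Definition 2 (Timing Sets).** For a program $\delta$, the *timing set* $T_w$ contains those $d$ for which $\delta$ can execute the actions of $w$ with delays $d$ and with the effects recorded in $w$. In this case $(w,d)$ is a *trace*. A trace is *complete* if it can leave $\delta$ in a final configuration.

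For a fixed $w$, all fluent values are known and every clock value is a sum of consecutive delays. Hence $T_w$ is a computable Boolean combination of time predicates applied to such sums, and it is semialgebraic. Prefixes of traces are traces.

We make two assumptions throughout.

1. Programs have *bounded length*: only finitely many $T_w$ are non-empty. These can then be found by unfolding the program. For untimed programs, this is equivalent to termination by König's lemma.
2. Whether a trace $(w,d)$ is complete depends only on $w$. If it is, we call $w$ *final*. This holds for untimed programs and for every program that ends with a dedicated last action.

A program is *linear* if all its timing sets are linear. It *never gets stuck* if every incomplete trace can be extended by another action after arbitrarily long delays.

### 3.2 Horizon and Patience

**Definition 3 (Horizon).** A set $S\subseteq\mathbb R_{\ge0}^n$ has *horizon* $h$ if replacing a coordinate greater than $h$ by another value greater than $h$ never changes membership in $S$. A program has a horizon if all its timing sets have one.

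The arguments of a time predicate are clock values, so we first rewrite them as delays. The *gap forms* of $G$ are the set
$$\{g\in\mathbb R_{\ge0}^k \mid G(g_1+\dots+g_k,\ g_2+\dots+g_k,\ \dots,\ g_k)\}$$
and the corresponding sets for all permutations of the arguments of $G$. A time predicate has a horizon if all its gap forms have one. Examples are the clock constraints $x\bowtie c$ and $x-y\bowtie c$, and all bounded predicates, such as $x^2+y^2\le25$.

For $J\subseteq\{1,\dots,n\}$, we split a vector as $(u,\ell)$. Here $\ell=(\ell_1,\dots,\ell_r)$ is its *$J$-part*, listed by increasing index, and $u$ contains the other coordinates. Let $S_u=\{\ell\mid(u,\ell)\in S\}$. We write $\forall^\infty$ for "for all sufficiently large". A set $Z\subseteq\mathbb R^r$ *holds in the limit* if
$$\forall^\infty\ell_1\ \forall^\infty\ell_2\ \cdots\ \forall^\infty\ell_r:\quad \ell\in Z .$$
The threshold for each coordinate may depend on the earlier coordinates.

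**Definition 4 (Patience).** A set $S\subseteq\mathbb R_{\ge0}^n$ is *patient* if for every $b$ there is a $b'>b$ with the following property. For every $J$ and every $(u,\ell)\in S$ with all entries of $u$ at most $b$ and all entries of $\ell$ at least $b'$, the set $S_u$ holds in the limit. A program is patient if $T_w$ is patient for every final $w$.

**Proposition 1.**

1. It is decidable whether a semialgebraic set has a horizon and whether it is patient. A horizon can be computed if one exists.
2. If all time predicates of a program have a horizon, then so does the program.
3. Sets with a horizon are patient. Finite unions and intersections of patient sets are patient.
4. The constraint $\sum_{i\in I'}d_i\ge p(\sum_{i\in I}d_i)$ is patient if all indices in $I$ precede all indices in $I'$ and $p$ is a polynomial that tends to $+\infty$.

*Proof.* (1) Both definitions are first-order sentences. A horizon is found by trying $h=1,2,\dots$

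(2) Each atom in the definition of $T_w$ applies a gap form to sums over disjoint, possibly empty blocks of delays. Changing one delay within $(h,\infty)$ changes at most one of these sums, also within $(h,\infty)$.

(3) For a horizon $h$, take $b'>h$. For unions and intersections, take the larger of the two thresholds $b'$. The sets that hold in the limit are closed under supersets and finite intersections.

(4) Choose $b'$ such that $p(x)>nb$ for $x\ge b'$. If $J$ meets $I'$, then some coordinate in $I'$ is quantified after all those in $I$, so the constraint holds in the limit. Otherwise the left side is at most $nb$. Then $J$ does not meet $I$ either, and the constraint does not depend on $\ell$. ∎

### 3.3 A Carrier Bot that Needs Rest

Consider the program $\mathit{s\_goto};\mathit{e\_goto};\mathit{s\_pick};\mathit{e\_pick}$, which starts and ends a drive and then a pick. Let $\mathit{s\_goto}$ reset $x$ and let $\mathit{e\_goto}$ reset $y$. When the pick starts, the robot has driven for $d_2=x-y$ and rested for $d_3=y$.

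With the precondition $d_3\ge\min(d_2,5)$, the program has horizon $5$. With $d_3\ge d_2$, it is patient and never gets stuck, but it has no horizon. With $d_3\le d_2$, it is not patient: both delays may be long, but the second cannot be much longer than the first.

## 4 MTL Realization and Synthesis

A *platform* $\mathcal R$ is a deterministic TA with rational constants and accepting locations. Its letters and clocks are disjoint from those of the program. Program and platform run by interleaving, and consecutive events may have the same time.

**Definition 5 (Executions).** Let $\rho$ be a finite timed word whose program letters form the word $w$ with delays $d$. It is a *candidate* if its platform letters have a run in $\mathcal R$ and $T_w\ne\emptyset$. It is an *execution* if also $d\in T_w$. A candidate or execution is *complete* if $w$ is final and the run of $\mathcal R$ is accepting.

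**MTL.** Formulas are given by $\phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid\phi\,\mathbf U_I\,\phi$, where the interval $I$ has rational or infinite endpoints. We use the pointwise semantics. The formula $\phi\,\mathbf U_I\,\psi$ holds at a position if $\psi$ holds at a strictly later position whose distance in time lies in $I$, and $\phi$ holds at all positions in between. We abbreviate $\mathbf F_I\phi=\top\mathbf U_I\phi$, $\mathbf G\phi=\neg\mathbf F\neg\phi$ and $\mathbf X_I\phi=\bot\mathbf U_I\phi$, and we omit $I=[0,\infty)$.

Formulas are evaluated at an extra initial position at time $0$. The propositions at a position may depend on its letter, the program letters so far, and the platform location. This covers the fluents of both components. Each letter is also a proposition.

**Definition 6 (Realization Problem).** Given $\delta$, $\mathcal R$ and $\phi$, decide whether some complete execution satisfies $\phi$.

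For control, the actions are divided into *controllable* and *uncontrollable* ones, and each letter inherits the status of its action. A *granularity* $\mu$ fixes the controller's own clocks, a time resolution, and a largest constant. It must suffice to express the guards of $\mathcal R$. A *cell* is a maximal set of valuations of the platform and controller clocks that agree on all constraints $x\bowtie c$ allowed by $\mu$.

A *symbolic letter* $(a,\zeta,Y)$ consists of a letter, a cell, and a set of controller clocks to reset. A candidate *matches* a symbolic word $\gamma$ if it has the same letters and, under the given resets, the clock values at each event lie in the given cell. An *offer* is a set of symbolic letters that contains at most one $(a,\zeta,Y)$ for each pair $(a,\zeta)$, and exactly one if $a$ is uncontrollable.

**Definition 7 (Control Problem).** A *controller* $\mathcal C$ maps symbolic words to offers. A symbolic word *follows* $\mathcal C$ if each of its letters belongs to the offer for the preceding prefix. Moreover:

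- $\gamma$ is *bad* if some complete execution that matches $\gamma$ violates $\phi$;
- an offer $V$ *blocks* at $\gamma$ if some execution that matches $\gamma$ can be extended by one event, but not to an execution that matches $\gamma\sigma$ for any $\sigma\in V$.

The controller *wins* if, for every $\gamma$ that follows it, $\gamma$ is not bad and $\mathcal C(\gamma)$ does not block at $\gamma$. Given $\delta$, $\mathcal R$, $\phi$, $\mu$ and the controllable actions, the problem is to decide whether a winning controller exists.

This is the fixed-resource problem of Bouyer, Bozzelli, and Chevalier (2006), with the controller's transition system unfolded into a tree. As there, controllers may have infinitely many states. A finite-state controller is a TA.

If all actions are uncontrollable, a controller wins for $\neg\phi$ exactly if $\phi$ has no realization. Thus, whenever realization is undecidable for a program, so is control.

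We use two known results.

**Fact 1 (Ouaknine and Worrell 2007).** For every MTL formula, one can compute a one-clock alternating timed automaton with the same constants that accepts exactly the finite timed words satisfying the formula.

A run of this automaton maintains a finite set of *obligations* $(q,s)$, where $q$ is a location and $s$ is the time of the last clock reset. At an event at time $\tau$, each obligation chooses one of the clauses available for $q$ and the current propositions. The clause compares $\tau-s$ with constants and replaces the obligation by finitely many obligations of the form $(q',s)$ or $(q',\tau)$. The run accepts if all remaining obligations have accepting locations. By adding a rejecting sink, we ensure that every word has a run.

**Fact 2 (Higman 1952; Nash-Williams 1968; see Abdulla and Nylén 2000).** For finite words over a finite partially ordered alphabet, let $v\preceq v'$ if $v$ is letterwise below a subsequence of $v'$. Then:

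1. Every infinite sequence of words has an infinite $\preceq$-increasing subsequence.
2. In every infinite sequence $S_1,S_2,\dots$ of sets of words, there are $i<j$ such that each word in $S_j$ is above some word in $S_i$.

## 5 Constructing a Finite Abstraction

We abstract candidates, so the arithmetic tests play no role in this section. We rescale time so that all constants of $\mathcal R$, $\phi$ and $\mu$ are integers. This preserves patience and the existence of a horizon. Fix an automaton from Fact 1 and an integer $K\ge1$ such that no constant exceeds $K-1$.

A *retiming* is an increasing bijection $\pi:\mathbb R\to\mathbb R$ with $\pi(0)\in\mathbb Z$ and $\pi(t+1)=\pi(t)+1$. It preserves differences of integer parts, the order of fractional parts, and all comparisons of time differences with integers. Hence a retiming with $\pi(0)=0$ maps a candidate to a candidate that matches the same symbolic words and satisfies $\phi$ in the same cases. It need not map executions to executions.

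**Definition 8 (Configurations and Codes).** A candidate, a symbolic word that it matches, and a run of the alternating automaton determine a *configuration*. It consists of the program word $w$, the platform location, and the following *items*:

- the *named times*: the origin $0$, the time $t$ of the last event, the times $t_1,\dots,t_{|w|}$, and the last reset time of each platform and controller clock, each under its own name;
- the obligations.

The *label* of an item is its name or its automaton location. An item with time $s$ has *age* $\min(\lfloor t\rfloor-\lfloor s\rfloor,K)$, and it is *old* if its age is $K$.

The *code* of a configuration is a word. Its first letter, the *header*, records $w$ and the platform location. For any two named times $s,s'$, it also records $\lfloor s'\rfloor-\lfloor s\rfloor$ clipped to $[-K,K]$. The header is followed by one letter for each fractional part of an item's time, in increasing order. This letter is the set of pairs (label, age) of the items with that fractional part.

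Headers are compared by equality and the other letters by inclusion. We write $c\preceq c'$ if the codes of the configurations $c$ and $c'$ are related as in Fact 2. Each name occurs exactly once in a code. Therefore, $c\preceq c'$ implies that the fractional parts of the named times are ordered in the same way in both. Also, if all obligations of $c'$ are accepting, then so are those of $c$.

**Lemma 1 (Simulation).** Let $c\preceq c'$, with current times $t$ and $t'$, and let a sequence of events lead from $c'$ to $c_1'$. Then there is a retiming $\pi$ with $\pi(t')=t$ such that the retimed events lead from $c$ to some $c_1\preceq c_1'$, with the same symbolic letters.

*Proof.* The embedding of the codes pairs the fractional parts in $c$ with fractional parts in $c'$, preserving their order. It pairs $0$ with $0$ and the fractional part of $t$ with that of $t'$. Choose a retiming $\pi$ that maps each paired fractional part of $c'$ to its partner and satisfies $\pi(t')=t$.

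Say that an item with time $s$ *shadows* an item with time $s'$ if they have the same label and either $s=\pi(s')$, or $s-\pi(s')$ is an integer and both items are old. Every item of $c$ shadows an item of $c'$.

Let the next event from $c'$ occur at time $\tau$, and perform it from $c$ at time $\pi(\tau)$. For a shadowing pair, $\pi(\tau)-s$ and $\tau-s'$ compare equally with all constants. This follows from the properties of $\pi$ if $s=\pi(s')$, and otherwise both differences exceed $K-1$. Hence the cell and the platform transition are the same, and each obligation can choose the clause of the obligation it shadows. New items get the times $\pi(\tau)$ and $\tau$, and old items stay old. Thus shadowing persists.

At the end, shadowing items have equal ages and corresponding fractional parts, so the letters after the header embed. It remains to compare the header entries for two names. If neither time has been set since the start, the entries are unchanged. Otherwise, one of the times is new and thus related by $\pi$. The other is either related by $\pi$ as well or was already old at the start. In both cases the clipped differences agree. ∎

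Let $\mathit{Know}(\gamma)$ be the set of codes reached by candidates that match $\gamma$. Write $\gamma\sqsubseteq\gamma'$ if each code in $\mathit{Know}(\gamma')$ is above some code in $\mathit{Know}(\gamma)$. This is a preorder. By Lemma 1, $\gamma\sqsubseteq\gamma'$ implies $\gamma\sigma\sqsubseteq\gamma'\sigma$.

**Lemma 2 (Finite Abstraction).** The sets $\mathit{Know}(\gamma)$ are finite and computable. One can compute a finite prefix-closed set $\mathcal N$ of symbolic words and, for each $\gamma\in\mathcal N$ and symbolic letter $\sigma$, a prefix $\mathit{next}(\gamma,\sigma)\in\mathcal N$ of $\gamma\sigma$, with the following property. If $\mathit{rep}(\gamma)$ is the node reached from the empty word by reading $\gamma$ with $\mathit{next}$, then $\mathit{rep}(\gamma)\sqsubseteq\gamma$ for every symbolic word $\gamma$.

*Proof.* Suppose that the delay before some event exceeds $K+1$. Shortening it by $1$ changes neither the symbolic word, nor the available clauses, nor the code. We may therefore assume that all these delays are at most $K+1$. Up to retimings that fix $0$, only finitely many candidates of length $|\gamma|$ remain, and we can enumerate them together with their runs.

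Let $\mathcal N$ contain the words that have no prefixes $\gamma_1\sqsubseteq\gamma_2$ with $|\gamma_1|<|\gamma_2|$. This is a finitely branching tree, and it has no infinite branch by Fact 2(2). Hence it is finite and computable. If $\gamma\sigma\in\mathcal N$, let $\mathit{next}(\gamma,\sigma)=\gamma\sigma$. Otherwise, some prefix of $\gamma$ is $\sqsubseteq\gamma\sigma$, and we choose such a prefix. By induction,
$$\mathit{rep}(\gamma\sigma)\sqsubseteq\mathit{rep}(\gamma)\,\sigma\sqsubseteq\gamma\sigma .\qquad ∎$$

## 6 Synthesizing a Controller

Codes forget the numerical values that the program tests. If the program has a horizon, a retiming restores all values that matter. We use the automaton for $\neg\phi$ and choose $K$ such that $K-1$ is also a horizon of all timing sets.

**Lemma 3.** Let $\gamma\sqsubseteq\gamma'$. If $\gamma'$ is bad, then so is $\gamma$. If $V$ blocks at $\gamma'$, then it blocks at $\gamma$.

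*Proof.* Let the execution $\rho'$ be a witness for $\gamma'$, and let $c'$ be the configuration after a run on $\rho'$. For the first claim, choose an accepting run. Some candidate $\rho$ matches $\gamma$ and reaches a configuration $c\preceq c'$. After a retiming that fixes $0$, each named time of $\rho$ has exactly the same fractional part as in $\rho'$. Since the headers agree, we obtain:

(∗) Any two named times occur in the same order in $\rho$ and $\rho'$. Their distance is either the same in both, or greater than $K-1$ in both.

Program delays are such distances. By the horizon property, $\rho$ is therefore an execution. It is complete if $\rho'$ is, and it violates $\phi$ if the run on $\rho'$ accepts. This proves the first claim.

Now extend both words by the same letter after the same waiting time. By (∗), each clock value is either equal in both words or greater than $K-1$ in both. The same holds for the time since the last program action. Thus one extension is an execution exactly if the other is, and their cells agree. This proves the second claim. ∎

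**Theorem 1.** The control problem is decidable for bounded-length programs with semialgebraic time predicates, provided that the program has a horizon. If a winning controller exists, a finite-state one can be computed.

*Proof.* For a given $\gamma$, the statements "$\gamma$ is bad" and "$V$ blocks at $\gamma$" quantify over finitely many timestamps. They are first-order sentences about semialgebraic sets and hence decidable.

Call $U\subseteq\mathcal N$ *safe* if each $\gamma\in U$ is not bad and has an offer $V_\gamma$ that does not block at $\gamma$ and satisfies $\mathit{next}(\gamma,\sigma)\in U$ for all $\sigma\in V_\gamma$. We can decide whether some safe set contains the empty word.

If $\mathcal C$ wins, the words in $\mathcal N$ that follow $\mathcal C$ form such a set, because $\mathit{next}(\gamma,\sigma)$ is a prefix of $\gamma\sigma$. Conversely, given such a set $U$, let $\mathcal C(\gamma)=V_{\mathit{rep}(\gamma)}$ whenever $\mathit{rep}(\gamma)\in U$, and use any fixed offer otherwise. This controller is finite-state, and $\mathit{rep}(\gamma)\in U$ for every $\gamma$ that follows it. It wins by Lemmas 2 and 3. ∎

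## 7 Realizing a Patient Program

Without a horizon, no single $K$ captures the program's tests. We show that for patient programs it suffices to increase $K$ until the answer is found. In this section there are no controller clocks, and we use the automaton for $\phi$.

A candidate is *good* if it is complete and satisfies $\phi$. Its *profile* is $(w,\theta,\kappa)$. Here $w$ is its program word, of length $n$, and $\theta$ is the order, including ties, of the fractional parts of $t_0,\dots,t_n$. The vector $\kappa$ has the entries $\kappa_i=\lfloor t_i\rfloor-\lfloor t_{i-1}\rfloor$. If $f_i$ is the fractional part of $t_i$, then
$$d_i=\kappa_i+f_i-f_{i-1}.$$

**Lemma 4 (Splicing).** Every infinite sequence of good candidates with the same $w$ and $\theta$ has an infinite subsequence, with vectors $\kappa^1,\kappa^2,\dots$, such that for all $k_1\le\dots\le k_n$ some good candidate has the profile
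$$\bigl(w,\ \theta,\ (\kappa_1^{k_1},\dots,\kappa_n^{k_n})\bigr).$$

*Proof.* The case $n=0$ is trivial. Fix an accepting run on each candidate $\rho^k$, and let $c_i^k$ be its configuration after the $i$-th program event. Applying Fact 2(1) $n$ times gives a subsequence with $c_i^k\preceq c_i^{k'}$ for all $i$ and all $k\le k'$.

Start with $\rho^{k_1}$ up to its first program event. Suppose that we have built a candidate that ends with its $i$-th program event, in a configuration $c\preceq c_i^{k_i}$. Then $c\preceq c_i^{k_{i+1}}$. By Lemma 1, we can append a retimed copy of the part of $\rho^{k_{i+1}}$ that leads to its next program event, and we reach a configuration below $c_{i+1}^{k_{i+1}}$. Retimings preserve differences of integer parts, so the new entry of $\kappa$ is $\kappa_{i+1}^{k_{i+1}}$.

After the $n$-th program event, append the rest of $\rho^{k_n}$ in the same way. The resulting configuration is below the last configuration of $\rho^{k_n}$. Hence the candidate is good and has the order $\theta$. ∎

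**Theorem 2.** The realization problem is decidable for patient bounded-length programs with semialgebraic time predicates.

*Proof.* The *$K$-profile* of a candidate is its profile with each $\kappa_i$ replaced by $\min(\kappa_i,K)$. It can be read off the code, and comparable codes yield the same $K$-profile. By Lemma 2, the $K$-profiles of good candidates are exactly those of the complete, accepting codes in the sets $\mathit{Know}(\gamma)$ with $\gamma\in\mathcal N$. So they are computable.

Call such a $K$-profile $(w,\theta,z)$ *plausible* if there are $f_0=0,f_1,\dots,f_n\in[0,1)$ ordered by $\theta$ and real numbers $y_i$ with $\min(y_i,K)=z_i$ such that
$$(y_i+f_i-f_{i-1})_{i\le n}\in T_w .$$
As the $y_i$ are real, this is decidable.

We run two searches in parallel. The first enumerates letter sequences and decides for each whether it has a timing that is a realization. If it finds one, it answers yes. The second increases $K$ and answers no if there is no plausible $K$-profile. The $K$-profile of a realization is plausible, so both answers are correct. It remains to show that a realization exists if the second search never stops.

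In that case, choose for each $K$ a plausible $K$-profile $(w,\theta,z^K)$, a good candidate $\rho^K$ that has it, and witnesses $f^K,y^K$. Pass to a subsequence on which $w$ and $\theta$ are constant, $z_i^K\to\infty$ for all $i$ in some set $J$, and $z_i^K$ is a constant $z_i<K$ for $i\notin J$. For $i\notin J$, both $y_i^K$ and the entry $\kappa_i$ of $\rho^K$ equal $z_i$. For $i\in J$, both tend to infinity.

The witnessing vectors in $T_w$ are thus bounded outside $J$ and tend to infinity on $J$. By patience, there is one witness $f=f^K$ such that $(T_w)_u$ holds in the limit, where $u_i=z_i+f_i-f_{i-1}$ for $i\notin J$.

Apply Lemma 4 to the candidates $\rho^K$. Choose $k_1\le\dots\le k_n$ from left to right, and put $d_i=\kappa_i^{k_i}+f_i-f_{i-1}$. For $i\notin J$ we get $d_i=u_i$. For $i\in J$, take $k_i$ so large that $d_i$ exceeds the threshold determined by the earlier coordinates. Then $d\in T_w$.

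Finally, retime the spliced candidate so that its program times have the fractional parts $f$. This is possible because they are ordered by $\theta$. The result is a good candidate with delays $d$, and hence a realization. ∎

## 8 Platform Models that Force Long Delays

Lemma 4 shows that platform and constraints cannot keep long delays close to each other. We now show that it is undecidable whether they force them apart.

For an integer $D\ge2$, call $\ell\in\mathbb R^r$ *$D$-steep* if $\ell_1\ge D$ and $\ell_{j+1}\ge\ell_j^D$ for all $j<r$.

**Lemma 5.** Let $Z\subseteq\mathbb R^r$ be semialgebraic and let $D$ be sufficiently large. If $Z$ holds in the limit, it contains all $D$-steep vectors. Otherwise, it contains none.

*Proof.* Consider a non-zero polynomial of degree $e<D$. Order its monomials lexicographically, with $\ell_r$ most significant. Compare the leading monomial with another one, and let $j$ be the last variable in which they differ. On a steep vector, their ratio is at least $\ell_1\ge D$ if $j=1$, and at least $\ell_j/\ell_{j-1}^e\ge D$ otherwise.

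For large $D$, each polynomial in the definition of $Z$ therefore has constant sign on the steep vectors. So $Z$ contains all or none of them. The steep vectors form a set that holds in the limit, and two disjoint sets cannot both do so. ∎

A *marked platform* has distinguished letters $m_1,\dots,m_n$, its *marks*, which it reads in this order and at most once each. It accepts exactly when it has read $m_n$, and it has no transitions afterwards. Its other letters are *private*. The *mark delays* of an accepted word are the time of $m_1$ and the delays between consecutive marks. The product of marked platforms synchronizes on marks and interleaves private letters.

**Lemma 6.** Let $J\subseteq\{1,\dots,n\}$ and $D\ge2$. From a deterministic two-counter machine $M$, one can compute a marked platform $\mathcal R_M$ and an MTL formula $\psi_M$, whose truth depends only on the private events of $\mathcal R_M$, such that:

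1. If $M$ halts from zero counters, then every vector whose entries in $J$ are sufficiently large is the vector of mark delays of an accepted word that satisfies $\psi_M$.
2. If $M$ does not halt and an accepted word satisfies $\psi_M$, then in every accepted word with the same letter sequence, the $J$-part of the mark delays is $D$-steep.

*Proof.* We build one component for each $i\in J$, and then take the product of the platforms and the conjunction of the formulas. Let $t_{i-1}$ be the time of $m_{i-1}$, where $m_0$ stands for the beginning of the word. If $M$ does not halt, the component will force
$$d_i\ge(t_{i-1}+2)^D. \tag{1}$$
These inequalities for all $i\in J$ imply steepness.

*A machine with gains.* We use a machine whose counters start at zero. A step adds a unit to a counter, removes a unit, moves a unit between two counters, or tests a counter for zero. A unit cannot be taken from an empty counter. Before each step, counters may increase spontaneously, which we call a *gain*. The machine first *charges*, and it can switch to *discharging* between any two steps.

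Charging uses the counters $x,y$ of $M$ and two counters $\mathit{fuel}$ and $\mathit{used}$. It alternates between two phases.

- A *simulation phase* runs $M$ from its initial state until it halts. Each instruction takes two steps. The first moves a unit from $\mathit{fuel}$ to $\mathit{used}$. The second performs the instruction, where an increment takes its unit from $\mathit{fuel}$ and a decrement puts its unit into $\mathit{used}$.
- A *refund phase* treats $x$, $y$ and $\mathit{used}$ in turn. It moves units from the counter to $\mathit{fuel}$ until a zero test succeeds.

The sum of the four counters changes only by gains. Let $N$ be this sum after the last charging step, or $0$ if there is no such step.

Discharging uses two more counters, $\mathit{acc}$ and $\mathit{tmp}$, and the constant $B=16^D$. It first adds $B$ units to $\mathit{acc}$. It then empties the four charging counters in turn and multiplies $\mathit{acc}$ by $B$ for each unit removed. To multiply, it replaces each unit of $\mathit{acc}$ by $B$ units of $\mathit{tmp}$ and then moves these back. Finally, it empties $\mathit{acc}$. Every loop ends only with a successful zero test, so gains can only increase the number of iterations. Hence discharging takes at least $B^{N+1}$ steps.

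*Counting steps.* Suppose that $M$ does not halt, and consider a run with $p$ charging and $q$ discharging steps. The gains divide the charging steps into at most $N+1$ blocks without gains. No block contains a whole refund phase together with the whole next simulation phase, since that simulation would be an exact halting run of $M$. So each block meets at most four phases. Within a block, a phase has at most $2N+3$ steps. Therefore $p\le(N+1)(8N+12)$, and
$$p+3\le15(N+1)^2\le16^{N+1},\qquad q\ge B^{N+1}\ge(p+3)^D. \tag{2}$$

*The platform.* The component reads *ticks* at the times $1,2,3,\dots$ Each tick names the machine step that is performed in the following open unit interval, its *round*. Ticks before $m_{i-1}$ name charging steps, and later ticks name discharging steps. After the last discharging round there is a closing tick, which must precede $m_i$ and is the component's last private event. Until then, a clock ensures that no mark or private event occurs more than one time unit after the latest tick, or after the origin if there is none yet.

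For each counter $c$, there are letters $\mathit{keep}_c$, $\mathit{new}_c$ and $\mathit{del}_c$. A clock for $c$ ensures that these occur at distinct times, and they may occur only inside rounds. The finite control checks that the named steps follow the machine's control graph. It also checks that each round contains

- exactly one $\mathit{new}_c$ if its step puts a unit into $c$, and none otherwise,
- exactly one $\mathit{del}_c$ if its step takes a unit from $c$, and none otherwise,
- no $\mathit{keep}_c$ if its step tests $c$ for zero.

Since ticks name their steps, this is a deterministic TA. The formula is
$$\bigwedge_c\mathbf G\bigl((\mathit{keep}_c\vee\mathit{new}_c)\supset\mathbf F_{=1}(\mathit{keep}_c\vee\mathit{del}_c)\bigr).$$
In each round, read the number of $\mathit{keep}_c$ and $\mathit{del}_c$ events as the value of $c$ before the step. Read the number of $\mathit{keep}_c$ and $\mathit{new}_c$ events as its value after the step. As the times are distinct, the formula ensures that values do not decrease between rounds. An accepted word that satisfies the formula thus describes a run with gains.

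If $M$ does not halt, this run satisfies (2). The numbers $p$ and $q$ depend only on the letter sequence. Every accepted word with that sequence has $t_{i-1}\le p+1$ and $d_i\ge q$. This gives (1) and proves the second claim.

If $M$ halts after $T$ instructions, one initial gain of $2T$ units of fuel lets the machine charge for any number of steps without further gains. Discharging without gains then takes at most $Q$ steps, where $Q$ depends only on $M$ and $D$, and it leaves all counters empty. To encode this run, give each unit in a counter its own fractional part in $(0,1)$ and repeat it in each round until it is removed. This works for every $t_{i-1}$ and every $d_i\ge Q+2$. The components share only their marks, so their words can be merged. This proves the first claim. ∎

Call $E\subseteq\mathbb R_{\ge0}^n$ *enforceable* if it is the set of mark delays of some marked platform.

**Lemma 7.** Let $v$ be a word of $n$ program letters such that every trace $(v,d)$ of $\delta$ extends to a complete trace. Let $E$ be enforceable and let $J\subseteq\{1,\dots,n\}$ be non-empty. Suppose that $\min_{i\in J}d_i$ is unbounded on $T_v\cap E$, and that for some $D$, no vector in $T_v\cap E$ has a $D$-steep $J$-part. Then realization is undecidable for the fixed program $\delta$.

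*Proof.* Given $M$, take the product of $\mathcal R_M$ and the platform for $E$. Let $\mathit{prog}$ and $\mathit{mark}$ be the disjunctions of all program letters and of all marks, and let
$$\phi=\psi_M\ \wedge\ \bigwedge_i\mathbf G(m_i\supset\mathbf X_{=0}v_i)\ \wedge\ \neg\mathbf X\mathit{prog}\ \wedge\ \mathbf G\bigl((\mathbf X\mathit{prog}\wedge\mathbf Fm_n)\supset\mathit{mark}\bigr).$$
The last three conjuncts say that the first $n$ program letters are $v$ and that each directly follows its mark without delay. In a realization, the mark delays therefore lie in $T_v\cap E$. Their $J$-part is not steep, so $M$ halts by Lemma 6(2).

Conversely, let $M$ halt. By Lemma 6(1), some accepted word satisfies $\psi_M$ and has mark delays in $T_v\cap E$. Inserting $v_i$ after $m_i$ and completing the trace gives a realization. As halting is undecidable (Minsky 1967), so is realization. ∎

## 9 The Limits of Realization and Synthesis

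For linear programs, we use a standard property of polyhedra.

**Lemma 8.** Let $S\subseteq\mathbb R_{\ge0}^n$ be linear and let $\min_{i\in I}d_i$ be unbounded on $S$. Then $S$ contains a ray $\{p+\lambda q\mid\lambda\ge0\}$, where $p$ and $q$ are rational, $q\ge0$, and $q_i>0$ for all $i\in I$.

*Proof.* The set $S$ is a finite union of convex polyhedra, given by strict and non-strict rational inequalities. On one of them, every coordinate in $I$ is unbounded. For each $i\in I$, its recession cone thus contains a rational direction that is positive in coordinate $i$. All its directions are non-negative. Let $q$ be the sum of the chosen directions and let $p$ be a rational point of the polyhedron. ∎

**Theorem 3.** For a fixed linear program $\delta$ of bounded length, realization is decidable if and only if $\delta$ is patient.

*Proof.* One direction is Theorem 2. For the other, let $w$ be final and let $T_w$ not be patient. Then there are a rational $b$ and a non-empty $J$ such that $\min_j\ell_j$ is unbounded on
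$$\{(u,\ell)\in T_w\mid \text{all entries of }u\text{ are at most }b,\text{ and }(T_w)_u\text{ does not hold in the limit}\}.$$
This set is linear, so it contains a ray as in Lemma 8. Outside $J$, the ray is bounded and hence equal to a fixed rational vector $u$.

Let $E$ contain all vectors that agree with $u$ outside $J$. It is enforceable with one clock. By Lemma 5, $(T_w)_u$ contains no $D$-steep vector for large $D$. So Lemma 7 applies. ∎

In the control problem, it also matters when an action is *not* possible, because the controller must not block. This makes the boundary stricter.

**Theorem 4.** For a fixed linear program $\delta$ of bounded length that never gets stuck, control is decidable if and only if $\delta$ has a horizon. The controllable actions are part of the input.

*Proof.* One direction is Theorem 1. For the other, let $v$ be a shortest word such that $T_v$ has no horizon. Let $n=|v|$, and let the integer $h$ be a horizon for the timing sets of all proper prefixes of $v$.

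There is a coordinate $j$ such that $\min(d_j,e)$ is unbounded on the linear set
$$\{(d,e)\in\mathbb R_{\ge0}^{n+1}\mid d\in T_v,\text{ and }d\text{ with }d_j\text{ replaced by }e\text{ is not in }T_v\}.$$
Take a ray in this set by Lemma 8, and let $J$ contain the coordinates of $d$ that grow along it. We obtain one ray inside $T_v$ and one ray outside $T_v$. Both grow on $J$ and equal the same rational vector $u$ elsewhere.

Suppose first that $(T_v)_u$ does not hold in the limit. Since $\delta$ never gets stuck and has bounded length, every trace extends to a complete one. So Lemma 7 applies as in the proof of Theorem 3. Realization is then undecidable, and hence so is control.

Otherwise, $(T_v)_u$ contains all $D$-steep vectors for some $D>h$. Let $E$ contain the vectors that agree with $u$ outside $J$ and exceed $h$ on $J$. By the choice of $h$, every proper prefix of $(v,d)$ with $d\in E$ is a trace.

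*The instance.* Given $M$, take the product of $\mathcal R_M$ with a platform that checks the conditions of $E$ at each mark. Modify it as follows.

- Each mark resets a new clock $z$ and leads to a waiting location. Its only transition has the letter $\mathit{ack}$ and the guard $z=0$, and it leads to the original target.
- Each original location gets an unguarded transition $\mathit{stop}$ to a sink without transitions.
- All locations are accepting.

The program actions and $\mathit{ack}$ are controllable, and all other letters are uncontrollable. We use the granularity of the platform, with no controller clocks. Let $\mathbf W\chi=\neg\mathbf X\top\vee\mathbf X_{=0}\chi$, which says that the next event, if any, satisfies $\chi$ and occurs without delay. The constraint is
$$\phi=\bigwedge_{i<n}\mathbf G\bigl(m_i\supset\mathbf W(v_i\wedge\mathbf W\mathit{ack})\bigr)\ \wedge\ \bigl(\psi_M\supset\mathbf G(m_n\supset\mathbf Wv_n)\bigr).$$
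We claim that a winning controller exists exactly if $M$ does not halt.

*If $M$ does not halt.* We describe which controllable letters the controller offers. While waiting for a mark, it offers none. This does not block, since $\mathit{stop}$ is possible. After $m_i$ with $i<n$, it offers $v_i$ at $z=0$ and then $\mathit{ack}$. Both are possible by the choice of $E$. After $\mathit{stop}$, it offers everything.

After $m_n$, it checks whether the letters of $\mathcal R_M$ seen so far have some timing that $\mathcal R_M$ accepts and that satisfies $\psi_M$. If they do, the actual mark delays have a steep $J$-part by Lemma 6(2), so they lie in $T_v$. The controller then offers $v_n$ at $z=0$, which is possible, and afterwards everything. If they do not, $\psi_M$ is false in every continuation, and it offers everything. This controller never blocks, and all its executions satisfy $\phi$.

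*If $M$ halts.* Let $\mathcal C$ be a controller that never blocks. Choose $d\in E\setminus T_v$ far out on the second ray. By Lemma 6(1), $\mathcal R_M$ accepts a word with mark delays $d$ that satisfies $\psi_M$. Its events are uncontrollable, so the environment can play them.

After a mark, $\mathit{ack}$ is possible, so $\mathcal C$ must allow some event. The same holds after $v_i$ has followed $m_i$ without delay. Hence for each $i<n$, either the execution continues with $v_i$ and $\mathit{ack}$ without delay, or it violates the first conjunct of $\phi$. If it reaches $m_n$ without a violation, the next event cannot be $v_n$ without delay, because $d\notin T_v$. So the second conjunct is violated.

In both cases the violation persists in all extensions. Continue by taking $\mathit{stop}$ when it is possible, and otherwise any event that $\mathcal C$ allows. Such an event exists as long as the execution is incomplete, since $\delta$ never gets stuck. Only finitely many events can follow. We thus reach a complete execution that violates $\phi$, and $\mathcal C$ does not win. ∎

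The winning controller in this reduction may need infinitely many states, as Definition 7 permits.

Finally, we classify the time predicates themselves, including the nonlinear ones. Here the short delays cannot always be fixed in advance. For example, $g_1g_2=1$ ties a long delay to an arbitrarily short one. We instead use the same short delays in several tests.

**Theorem 5.** Let $\mathcal G$ be a set of semialgebraic time predicates.

1. If every predicate in $\mathcal G$ has a horizon, then control and realization are decidable for bounded-length programs over $\mathcal G$.
2. If some $G\in\mathcal G$ has no horizon, then both are undecidable for a fixed sequence of actions whose only non-trivial preconditions are $G$ and $\neg G$.

*Proof.* The first claim follows from Proposition 1 and Theorems 1 and 2.

For the second, let $S\subseteq\mathbb R_{\ge0}^k$ be a gap form of $G$ without a horizon. There is a coordinate $j$ such that, for every $h$, membership in $S$ is not constant beyond $h$ on some line parallel to axis $j$. On each line, membership is eventually constant, because $S$ is semialgebraic. On the chosen line it therefore cannot be invariant under adding $1$ beyond $h$.

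So there are vectors $g^1,g^2,\dots$ with $g_j^h\to\infty$ such that exactly one of $g^h$ and $g^h+e_j$ lies in $S$, where $e_j$ is the $j$-th unit vector. Pass to a subsequence on which each coordinate either tends to infinity or has a constant integer part. Let $I\ni j$ contain the coordinates of the first kind, and let $u$ range over values of the others.

*A pattern that steep vectors cannot produce.* For $\eta\in\{0,1\}^L$, define the semialgebraic set
$$Z_\eta=\{(\ell^1,\dots,\ell^L)\mid\exists u\ \forall i\le L:\ (\ell^i\in S_u\iff\eta_i=1)\}.$$
For fixed $\ell^1,\dots,\ell^L$, the pattern of memberships is determined by the signs of $O(L)$ polynomials in $u$. Their degrees and their number of variables do not depend on $L$. The number of sign patterns of such a family is polynomial in $L$ (Pollack and Roy 1993). Fix $L$ so large that this number is less than $2^L$.

Choose $D$ by Lemma 5 for all the sets $Z_\eta$. Any given $D$-steep vector lies outside some $Z_\eta$. That set then contains no $D$-steep vector at all. Fix this $\eta$.

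*The program.* It consists of $L$ blocks of $k+1$ actions. In block $i$, the first $k$ actions reset the clocks in the order given by the gap form. The last action has the precondition $G$ if $\eta_i=1$ and $\neg G$ otherwise. Let $v$ be the resulting word. Then $T_v$ requires, for each $i$, that the $k$ delays inside block $i$ form a vector in $S$ exactly if $\eta_i=1$. Let $J$ consist of the $I$-coordinates of all blocks.

Let $E$ require that corresponding marks of different blocks are an integer apart. Let it also require that each delay inside a block and outside $I$ has the integer part fixed above. This set is enforceable. For each mark of the first block, we use a clock that is reset by that mark and by a private letter with guard $=1$. The corresponding marks of later blocks require this clock to be $0$.

For a vector in $E$, corresponding delays inside different blocks are congruent modulo $1$. Outside $I$ they also have equal integer parts, so all blocks have the same $u$. Hence the $J$-part of every vector in $T_v\cap E$ lies in $Z_\eta$ and is not $D$-steep.

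On the other hand, fix $h$. In each block, use $g^h$ or $g^h+e_j$, as required by $\eta$, and start the block an integer time after the start of the first one. This gives a vector in $T_v\cap E$, and all entries of its $J$-part tend to infinity with $h$. By Lemma 7, realization is undecidable for this program, and hence so is control. ∎

## 10 Conclusion

We have determined which polynomial time predicates a bounded-length Golog program may use if it is to be controlled, with fixed resources, against a platform model and MTL constraints on finite words. These are exactly the predicates with a horizon, and they include all polynomial conditions on bounded durations. For linear programs, patience characterizes decidable realization. For linear programs that never get stuck, a horizon characterizes decidable control. Both criteria can be checked before the platform is known.

The algorithms do not run in primitive recursive time, since both problems contain MTL satisfiability over finite words (Ouaknine and Worrell 2007). Three cases remain open. We have classified nonlinear predicates, but not individual nonlinear programs. Theorem 4 does not cover programs that can get stuck. Its lower bound also chooses which actions are controllable, so fixing this choice may leave further programs decidable.
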